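\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}

\title{A One-Step Proof of the Convergence of SARAH\\ for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nguyen, Liu, Scheinberg and Tak\'a\v{c} on the
convergence of mini-batch SARAH for nonconvex finite sums. The assumptions, the range of
learning rates and the constant are unchanged, for every batch size. Once the initial direction
is allowed to be arbitrary, the theorem follows by an induction that examines only the first
step of the method and completes one square. Sampling without replacement is handled in one
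line, by pairing the mini-batch with its complement. The linear rate for gradient dominated
functions follows.
\end{abstract}

\section{Introduction}

Consider the minimization of an average of smooth, possibly nonconvex functions,
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{P(w)=\frac1n\sum_{i\in[n]}f_i(w)\Big\},\qquad [n]=\{1,\dots,n\},
\end{equation}
where $P$ has a global minimizer $w_*$. A random point $\tilde w$ is called
$\epsilon$-accurate if $\E\|\nabla P(\tilde w)\|^2\le\epsilon$. Cost is measured by the number
of component gradients evaluated.

SARAH \cite{sarah} solves \eqref{eq:problem} by computing one full gradient and then correcting
it with sampled gradient differences. The main theorem of Nguyen, Liu, Scheinberg and
Tak\'a\v{c} \cite[Theorem~1]{source} says that an inner loop of size $m$, with learning rate
$\eta$ below an explicit threshold, returns a point with
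\[
\E\|\nabla P(\tilde w)\|^2\le\frac{2}{\eta(m+1)}[P(w_0)-P(w_*)].
\]
Their proof uses three lemmas: a descent inequality summed over the loop, a martingale identity
for the error of the gradient estimate, and a bound on that error by all earlier steps. It ends
by rearranging a double sum. The later analyses \cite{isarah,finite} take the same route.

The simplest related argument that we know is the one for PAGE \cite{page}, in the forms given
by Li \cite{li} and Lodhi \cite{lodhi}. It adds a descent recursion to a weighted error
recursion and telescopes the resulting Lyapunov function. It concerns random restarts and has
the variance factor $1/b$ of independent sampling. To obtain the theorem of \cite{source} from
it, one must also choose time-dependent weights and compute the variance of a batch drawn
without replacement. Table~\ref{table} compares these proofs with ours.

\begin{table}[h]
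\centering\small
\caption{Structure of the convergence proofs.}\label{table}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
 & Original \cite{source} & PAGE \cite{li,lodhi} & \textbf{This paper}\\
\hline
Proves the theorem of \cite{source} & yes & needs adaptation & yes\\
\hline
Auxiliary lemmas & 3, on the iterates & 2, on the iterates & 1, on fixed vectors\\
\hline
Object estimated & the whole run & step $t$, given the past & the first step\\
\hline
Final argument & double sum & weighted telescoping & induction\\
\hline
Variance without replacement & 7 equalities & not treated & 3 equalities\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Our contributions.} The contribution is the proof; the rates are known. There
are two simplifications.
\begin{itemize}
\item We use the convergence bound, for an arbitrary initial direction, as its own induction
hypothesis. The only random object in the calculation is one mini-batch, and all gradients in
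it are evaluated at two deterministic points. There is no filtration, no accumulated error to
estimate, and no pair of recursions to combine and sum.
\item We find the variance of the mini-batch from the probability that it contains one given
index and omits another. This yields the factor $\frac{n-b}{n-1}$ directly, with no diagonal and
off-diagonal terms to separate and recombine.
\end{itemize}

Several ideas are borrowed. The two basic estimates, the quadratic upper bound for $P$ and the
Lipschitz bound on the variance of a gradient difference, are those of \cite{source}. The term
that accounts for an inexact initial direction appears, for single-sample inner steps, in the
proof of \cite[Theorem~2]{isarah}, as a consequence of the longer argument. Induction through
the first step is the usual device of dynamic programming. Read forward in time, ours
corresponds to a potential of PAGE type with a linearly decreasing weight, and time-dependent
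potentials were used for nonconvex SVRG in \cite{svrg}. Finally, the variance formula for
sampling without replacement is classical \cite[Chapter~2]{cochran}. We know no source for the
derivation given here, but it may well be folklore.

\section{Stochastic Recursive Gradient Algorithm}

Fix a learning rate $\eta>0$, a batch size $b\in[n]$ and an inner loop size $m$. The state of
the method is a pair $(w,v)$, consisting of a point and a direction. One step draws a uniformly
random subset $I\subseteq[n]$ of size $b$, independently of all other draws, and moves to
\begin{equation}\label{eq:step}
w'=w-\eta v,\qquad v'=v+\frac1b\sum_{i\in I}[\nabla f_i(w')-\nabla f_i(w)].
\end{equation}
The new point $w'$ does not depend on $I$. The inner loop of \cite{source} iterates this step.

\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
\textbf{SARAH-IN}$(w_0,\eta,b,m)$
\begin{enumerate}
\item Set $v_0=\nabla P(w_0)$.
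\item For $t=1,\dots,m$, obtain $(w_t,v_t)$ from $(w_{t-1},v_{t-1})$ by \eqref{eq:step}.
\item Return $\tilde w=w_t$, for an independent uniform index $t\in\{0,\dots,m\}$.
\end{enumerate}
\end{minipage}}
\end{center}

The last direction $v_m$ does not affect the output and need not be computed. A call costs at
most $n+2bm$ component gradients. The full algorithm SARAH starts from $\tilde w_0$ and sets
$\tilde w_s=\text{SARAH-IN}(\tilde w_{s-1},\eta,b,m)$ for $s\ge1$.

\section{Convergence Analysis}

We use the two assumptions of \cite{source}. The second is needed only for the linear rate.

\begin{ass}[$L$-smooth]\label{ass:smooth}
For some $L>0$, all $i\in[n]$ and all $w,w'\in\R^d$,
\[
\|\nabla f_i(w')-\nabla f_i(w)\|\le L\|w'-w\|.
\]
\end{ass}

Then $\nabla P$ is $L$-Lipschitz, and integration along a segment gives the usual bound
\begin{equation}\label{eq:smooth}
P(w-\eta v)\le P(w)-\eta\nabla P(w)^Tv+\frac{L\eta^2}{2}\|v\|^2 .
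\end{equation}

\begin{ass}[$\tau$-gradient dominated]\label{ass:dom}
For some $\tau>0$ and all $w\in\R^d$,
\[
P(w)-P(w_*)\le\tau\|\nabla P(w)\|^2.
\]
\end{ass}

The batch size enters through the number
\[
\rho=\frac1b\cdot\frac{n-b}{n-1}\qquad(\rho=0\text{ if }n=1),
\]
which comes from the following fact about fixed vectors.

\begin{lem}\label{lem:batch}
Let $\xi_1,\dots,\xi_n\in\R^d$ have mean $\bar\xi$, and let $I$ be a uniformly random subset of
$[n]$ of size $b$. For every $e\in\R^d$,
\[
\E\Big\|e+\frac1b\sum_{i\in I}(\xi_i-\bar\xi)\Big\|^2
\le\|e\|^2+\frac\rho n\sum_{i=1}^n\|\xi_i\|^2 .
\]
\end{lem}

We state the main theorem in the form that the induction proves.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:smooth} hold, and let
\begin{equation}\label{eq:eta}
0<\eta\le\frac{2}{L(\sqrt{1+4m\rho}+1)} .
\end{equation}
If SARAH-IN is run with any fixed $v_0\in\R^d$ in its first line, then
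\[
\E\|\nabla P(\tilde w)\|^2\le\frac{2}{\eta(m+1)}[P(w_0)-P(w_*)]+\|v_0-\nabla P(w_0)\|^2 .
\]
\end{thm}

For the actual choice $v_0=\nabla P(w_0)$ the last term vanishes, and this is exactly
\cite[Theorem~1]{source}. The extra term is easy to guess: a run with $v_0=0$ never moves, so
its squared gradient norm stays equal to $\|v_0-\nabla P(w_0)\|^2$. Complete proofs of the lemma
and the theorem are in the supplementary material.

Restarting gives the second theorem of \cite{source}, by the same deduction as there.

\begin{thm}\label{thm:dom}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:dom} hold. If $\eta$ satisfies \eqref{eq:eta} and
$\gamma=\frac{2\tau}{\eta(m+1)}<1$, then the outer iterates of SARAH satisfy
\[
\E\|\nabla P(\tilde w_s)\|^2\le\gamma^s\|\nabla P(\tilde w_0)\|^2 .
\]
\end{thm}

\section{Discussion of the Mini-Batch Size}

The complexity bounds of \cite{source} follow by substitution. Write $\Delta=P(w_0)-P(w_*)$ and
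take equality in \eqref{eq:eta}, so that $1/\eta\le L(1+\sqrt{m\rho})$.

\begin{cor}
Under Assumption~\ref{ass:smooth}, SARAH-IN with this learning rate satisfies
\[
\E\|\nabla P(\tilde w)\|^2\le 2L\Delta\Big(\frac1{m+1}+\sqrt{\frac{\rho}{m+1}}\Big).
\]
Its output is $\epsilon$-accurate once
$m+1\ge\max\{4L\Delta/\epsilon,\,16\rho L^2\Delta^2/\epsilon^2\}$, at a cost of
\[
\Ocal\Big(n+\frac{bL\Delta}{\epsilon}
+\frac{n-b}{n-1}\cdot\frac{L^2\Delta^2}{\epsilon^2}\Big).
\]
\end{cor}

For $b=1$ the cost is $\Ocal(n+L^2\Delta^2/\epsilon^2)$. For $b=n$ the last term disappears,
leaving the bound for gradient descent. In Theorem~\ref{thm:dom}, the same learning rate gives
$\gamma\le4L\tau/\sqrt{m+1}$, since $\rho\le1$.

\begin{cor}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:dom}, take $b=1$,
$m=\lceil64L^2\tau^2\rceil$ and equality in \eqref{eq:eta}. Then $\gamma\le1/2$, and from a
fixed starting point SARAH finds an $\epsilon$-accurate point at a cost of
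$\Ocal((n+L^2\tau^2)\log(1/\epsilon))$.
\end{cor}

\begin{rem}
Lemma~\ref{lem:batch} involves only the average of the $\|\xi_i\|^2$. The proof therefore also
works under the weaker assumption of \cite{finite}, that
$\frac1n\sum_i\|\nabla f_i(w')-\nabla f_i(w)\|^2\le L^2\|w'-w\|^2$, which still implies
\eqref{eq:smooth} by Jensen's inequality. In Theorem~\ref{thm:main}, any lower bound on $P$ can
replace $P(w_*)$.
\end{rem}

\section{Conclusion}

After its first step, an inner loop of SARAH is a shorter inner loop with an inexact initial
direction. A bound that allows such a direction can therefore be checked on a single step. The
restriction on the learning rate is what permits completing the square in that step, and the
guarantees of \cite{source} follow with no loss.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:batch}}

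The case $n=1$ is trivial. The vectors $a_i=\xi_i-\bar\xi$ sum to zero, so their sum over any
set is minus their sum over its complement. Apply this first to $I$ and then to each $\{i\}$:
\[
\E\Big\|\sum_{i\in I}a_i\Big\|^2
=-\E\sum_{i\in I,\ j\notin I}a_i^Ta_j
=-p\sum_{i\ne j}a_i^Ta_j
=p\sum_{i}\|a_i\|^2 .
\]
Here $p=\frac bn\cdot\frac{n-b}{n-1}=b^2\rho/n$ is the probability that $i\in I$ and
$j\notin I$, for given $i\ne j$. The lemma follows because $\E\sum_{i\in I}a_i=0$, which removes
the cross term with $e$, and $\sum_i\|a_i\|^2=\sum_i\|\xi_i\|^2-n\|\bar\xi\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Condition \eqref{eq:eta} reads $\sqrt{1+4m\rho}\le\frac{2}{L\eta}-1$, and squaring gives
$L\eta+m\rho L^2\eta^2\le1$.

Let $V_k(w,v)=\E\sum_{t=0}^{k-1}\|\nabla P(w_t)\|^2$ for the iteration \eqref{eq:step} started
at $(w_0,v_0)=(w,v)$. We show by induction on $k=0,\dots,m+1$ that
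\begin{equation}\label{eq:claim}
V_k(w,v)\le\frac2\eta[P(w)-P(w_*)]+k\|v-\nabla P(w)\|^2\qquad\text{for all }w,v\in\R^d .
\end{equation}
The case $k=m+1$, divided by $m+1$, is the theorem. The case $k=0$ says that
$P(w)\ge P(w_*)$.

Assume \eqref{eq:claim} for some $k\le m$. Fix $(w,v)$, put $g=\nabla P(w)$, and let $(w',v')$
be given by \eqref{eq:step}. The fixed vectors $\xi_i=\nabla f_i(w')-\nabla f_i(w)$ have mean
$\nabla P(w')-g$ and norm at most $L\eta\|v\|$. So Lemma~\ref{lem:batch} with $e=v-g$ gives
\begin{equation}\label{eq:error}
\E\|v'-\nabla P(w')\|^2\le\|v-g\|^2+\rho L^2\eta^2\|v\|^2 .
\end{equation}
After its first step, the run continues from $(w',v')$ with independent mini-batches. Using the
induction hypothesis, and then \eqref{eq:smooth} and \eqref{eq:error}, we get
\begin{align*}
V_{k+1}(w,v)&=\|g\|^2+\E V_k(w',v')\\
&\le\|g\|^2+\frac2\eta[P(w')-P(w_*)]+k\,\E\|v'-\nabla P(w')\|^2\\
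&\le\frac2\eta[P(w)-P(w_*)]+k\|v-g\|^2
+\|g\|^2-2g^Tv+\underbrace{(L\eta+k\rho L^2\eta^2)}_{\le\,1}\|v\|^2 .
\end{align*}
The last three terms add up to at most $\|v-g\|^2$, which proves \eqref{eq:claim} for $k+1$.
\qed

\subsection{Proof of Theorem~\ref{thm:dom}}

Each outer iteration starts with the exact gradient. By Theorem~\ref{thm:main} and
Assumption~\ref{ass:dom},
\[
\E\big[\|\nabla P(\tilde w_s)\|^2\,\big|\,\tilde w_{s-1}\big]
\le\frac{2}{\eta(m+1)}[P(\tilde w_{s-1})-P(w_*)]
\le\gamma\|\nabla P(\tilde w_{s-1})\|^2 .
\]
Take expectations and iterate over $s$. \qed

\end{document}
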